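# A Short Convergence and Optimality Analysis of the Four-Parameter SSOR-Like Method for Augmented Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two theorems of Wang and Huang [East Asian J. Appl. Math. 7 (2017) 82–100] on their four-parameter SSOR-like method, for augmented systems with a symmetric positive definite leading block and an off-diagonal block of full column rank. The first theorem gives the exact convergence region for a nonsingular symmetric preconditioning matrix $Q$. The second gives the optimal convergence factor when $Q$ is positive definite. A single block determinant reduces both to a family of quadratics, and the lower bound for the convergence factor comes from evaluating two of these quadratics at $1$. The optimality theorem of Louka and Missirlis for the GMPSD method, on which the original proof rests, follows as a corollary.

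**AMS subject classifications:** 65F10

**Key words:** Augmented system, SSOR-like method, characteristic polynomial, optimal convergence factor.

## 1. Introduction

We study the iterative solution of the augmented system

$$
\begin{pmatrix}A&B\\ B^T&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}b\\ q\end{pmatrix}.\tag{1.1}
$$

Our standing assumptions are that $A\in\mathbb R^{m\times m}$ is symmetric positive definite and that $B\in\mathbb R^{m\times n}$ has rank $n\le m$. They make the coefficient matrix nonsingular.

Relaxation methods for (1.1) have been proposed with more and more parameters. The SOR-like method of Golub, Wu and Yuan [3] has one. The GSOR method of Bai, Parlett and Wang [2] has two, and its optimal parameters are determined in [2]. Louka and Missirlis [6] optimized the five-parameter generalized modified preconditioned simultaneous displacement (GMPSD) method. In related work, Huang and Wang [5] optimized a three-parameter Uzawa-type method, and Hadjidimos [4] treated singular nonsymmetric problems by second-order stationary iterations and the Manteuffel algorithm.

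The four-parameter method considered here is due to Wang and Huang [8]. They obtain its convergence region [8, Theorem 3.1] from three lemmas on eigenvectors, in which several degenerate cases are treated separately. They obtain its optimal convergence factor [8, Theorem 4.1] by showing that it has the same set of iteration matrices as the GMPSD method and then quoting [6, Theorem 3.3]. The minimization itself is therefore carried out in [6]. We know of no other proof of these two theorems.

We prove both theorems in full, with two simplifications.

- One Schur complement gives the whole characteristic polynomial. This replaces the three eigenvector lemmas and their cases.
- The minimization is done directly, by two uses of the triangle inequality and one discriminant. No earlier optimality result is used, and the spectral radius is never computed for non-optimal parameters.

The ingredients have been used before. The quadratics are those of [8, (3.22)], and the root test is the classical one [9] that is also applied in [8]. Arjevani, Shalev-Shwartz and Shamir [1] derived lower bounds for optimization algorithms from the value of a characteristic polynomial at $1$, and we borrow that idea. Giving all the quadratics roots of the same modulus is familiar from optimal SOR [9] and Polyak's heavy ball method [7]. Our contribution is to show that these elementary tools suffice for the theorems of [8].

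Section 2 recalls the method. Section 3 treats convergence, and Section 4 treats the optimal convergence factor, using only Lemma 3.1 from Section 3. Two small examples are given in Section 5. We write $\rho(\cdot)$ for the spectral radius and $I_k$ for the identity matrix of order $k$.

## 2. The SSOR-Like Method

Fix a nonsingular symmetric matrix $Q\in\mathbb R^{n\times n}$. The method of [8] is

$$
\begin{cases}
y_{k+1}=y_k+Q^{-1}B^T\left[\upsilon x_k+\delta A^{-1}(b-By_k)\right]-(\delta+\upsilon)Q^{-1}q,\\[2pt]
x_{k+1}=(1-\omega)x_k-A^{-1}\left\{B\left[(\omega-\gamma)y_k+\gamma y_{k+1}\right]-\omega b\right\},
\end{cases}\tag{2.1}
$$

with real parameters $\omega,\delta,\gamma,\upsilon$ subject to

$$
\omega(\delta+\upsilon)\ne0.\tag{2.2}
$$

We use the abbreviations

$$
J=Q^{-1}B^TA^{-1}B,\qquad \sigma=\delta+\gamma\upsilon,\qquad \tau=\omega(\delta+\upsilon).
$$

The solution of (1.1) is a fixed point of (2.1). Hence each step multiplies the error by $H=M^{-1}N$, where

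$$
M=\begin{pmatrix}I_m&\gamma A^{-1}B\\0&I_n\end{pmatrix},\qquad
N=\begin{pmatrix}(1-\omega)I_m&(\gamma-\omega)A^{-1}B\\ \upsilon Q^{-1}B^T&I_n-\delta J\end{pmatrix}.\tag{2.3}
$$

The method *converges* if its iterates tend to the solution of (1.1) from every initial vector, that is, if $\rho(H)<1$. Its *convergence factor* is $\rho(H)$.

The matrix $S=B^TA^{-1}B$ is symmetric positive definite, and $J$ is similar to $S^{1/2}Q^{-1}S^{1/2}$. So the eigenvalues of $J$ are real and nonzero, and they are positive if $Q$ is positive definite. In particular, the hypothesis in [8] that they are real always holds. We number them so that

$$
0<|\mu_1|\le\cdots\le|\mu_n|,
$$

and we put $\mu_{\min}=\min_i\mu_i$ and $\mu_{\max}=\max_i\mu_i$.

## 3. The Convergence Analysis

To state the convergence region in the explicit form of [8], let

$$
s=\operatorname{sign}\mu_1,\qquad
\xi=\begin{cases}\mu_n,&\omega>0,\\ \mu_1,&\omega<0,\end{cases}\qquad
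\eta=\begin{cases}\mu_n,&\omega<2,\\ \mu_1,&\omega\ge2.\end{cases}
$$

Whenever the denominators are nonzero, let

$$
F=\frac{(\omega-2)/\eta+\upsilon(\gamma-\omega)}{\omega-1},\qquad
G=\frac2\eta+\frac{\upsilon(\omega-2\gamma)}{2-\omega},\qquad
L=\frac{\omega/\xi+\upsilon(\gamma-\omega)}{\omega-1}.
$$

**Table 1.** The convergence conditions.

| Range of $\omega$ | $s\delta$ is greater than each of | $s\delta$ is less than each of | Further condition |
|---|---|---|---|
| $\omega<0$ | $sL$ | $-s\upsilon,\ sF,\ sG$ | |
| $0<\omega<1$ | $-s\upsilon,\ sL$ | $sF,\ sG$ | |
| $\omega=1$ | $-s\upsilon$ | $sG$ | $\lvert\upsilon(\gamma-1)\rvert<1/\lvert\mu_n\rvert$ |
| $1<\omega<2$ | $-s\upsilon,\ sF$ | $sL,\ sG$ | |
| $\omega=2$ | $-s\upsilon,\ sF$ | $sL$ | $s\upsilon(1-\gamma)>0$ |
| $\omega>2$ | $-s\upsilon,\ sF,\ sG$ | $sL$ | |

**Theorem 3.1** ([8, Theorem 3.1]). *Let $Q$ be nonsingular and symmetric, and assume (2.2).*

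*(i) If $m=n$ and $\upsilon(\gamma-1)\neq0$, then (2.1) converges if and only if all $\mu_i$ have the same sign and the conditions of Table 1 hold.*

*(ii) Otherwise, (2.1) converges if and only if all $\mu_i$ have the same sign, the conditions of Table 1 hold, and $0<\omega<2$.*

For positive definite $Q$ we have $s=1$, and for negative definite $Q$ we have $s=-1$. These cases are Corollaries 3.1 and 3.2 of [8]. The proof also gives a criterion that needs no table.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, the method (2.1) converges if and only if*

$$
\mu\tau>0,\qquad \mu(2\sigma-\tau)<2(2-\omega),\qquad \mu(\tau-\sigma)<\omega
$$

*hold for $\mu=\mu_{\min}$ and $\mu=\mu_{\max}$, and in addition $0<\omega<2$ when $m>n$.*

We need the characteristic polynomial of $H$ and the usual root test.

**Lemma 3.1.** *For all values of the parameters,*

$$
\det(\lambda I_{m+n}-H)=(\lambda-1+\omega)^{m-n}\prod_{i=1}^n p_{\mu_i}(\lambda),\tag{3.1}
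$$

*where*

$$
p_\mu(\lambda)=(\lambda-1)(\lambda-1+\omega)+\mu\left[\sigma(\lambda-1)+\tau\right].\tag{3.2}
$$

*Proof.* Put $z=\lambda-1+\omega$ and $w=\gamma(\lambda-1)+\omega$, so that $\delta z+\upsilon w=\sigma(\lambda-1)+\tau$. Since $\det M=1$, the left side of (3.1) equals $\det(\lambda M-N)$. For $z\neq0$, taking the Schur complement of the leading block gives

$$
\det\begin{pmatrix}zI_m&wA^{-1}B\\ -\upsilon Q^{-1}B^T&(\lambda-1)I_n+\delta J\end{pmatrix}
=z^{m-n}\det\left[(\lambda-1)zI_n+(\delta z+\upsilon w)J\right].
$$

The matrix in square brackets has the eigenvalues $p_{\mu_i}(\lambda)$. This proves (3.1) for $z\ne0$, and hence for all $\lambda$, since both sides are polynomials. $\square$

**Lemma 3.2** (see [9]). *The roots of a real monic quadratic $p$ lie in the open unit disc if and only if $p(1)>0$, $p(-1)>0$ and $|p(0)|<1$.*

*Proof.* If the roots are not real, then $p>0$ on $\mathbb R$ and $p(0)$ is their squared modulus. If they are real, then $p(\pm1)>0$ says that both lie in the same one of the intervals $(-\infty,-1)$, $(-1,1)$, $(1,\infty)$. Their product $p(0)$ then has modulus less than $1$ exactly for the middle interval. $\square$

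**Proof of Theorem 3.1.** In case (i), the eigenvalues of $H$ are the roots of the $p_{\mu_i}$, by (3.1). In case (ii), they are these roots together with $1-\omega$, because either $m>n$ or

$$
p_{\mu}(1-\omega)=\mu\omega\upsilon(1-\gamma)=0 .
$$

This accounts for the condition $0<\omega<2$.

By Lemma 3.2, the roots of $p_\mu$ lie in the open unit disc exactly when the following four numbers are positive:

$$
\begin{aligned}
p_\mu(1)&=\mu\tau, & p_\mu(-1)&=2(2-\omega)+\mu(\tau-2\sigma),\\
1-p_\mu(0)&=\omega-\mu(\tau-\sigma),\qquad & 1+p_\mu(0)&=2-\omega+\mu(\tau-\sigma).
\end{aligned}\tag{3.3}
$$

Positivity of the first for every $\mu_i$ forces all $\mu_i$ to have the sign $s$, which we now assume. After division by $|\mu|$, each number in (3.3) has the form $a/|\mu|+\text{const}$. Its minimum over the eigenvalues is taken at $\mu_n$ if $a>0$, and at $\mu_1$ otherwise. So the requirement for all $\mu_i$ is that

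$$
s\tau,\qquad \frac{2(2-\omega)}{|\eta|}+s(\tau-2\sigma),\qquad \frac{\omega}{|\xi|}-s(\tau-\sigma),\qquad \frac{2-\omega}{|\eta|}+s(\tau-\sigma)\tag{3.4}
$$

be positive.

It remains to solve for $s\delta$. We have

$$
\tau-\sigma=(\omega-1)\delta+\upsilon(\omega-\gamma),\qquad \tau-2\sigma=(\omega-2)\delta+\upsilon(\omega-2\gamma).
$$

Thus, whenever $G$, $L$, $F$ are defined, the numbers (3.4) are respectively

$$
\omega(s\delta+s\upsilon),\qquad (2-\omega)(sG-s\delta),\qquad (\omega-1)(sL-s\delta),\qquad (\omega-1)(s\delta-sF).
$$

The signs of $\omega$, $2-\omega$ and $\omega-1$ now give the two middle columns of Table 1. For $\omega=1$, the last two numbers in (3.4) are $1/|\mu_n|\pm s\upsilon(\gamma-1)$. For $\omega=2$, the second is $2s\upsilon(1-\gamma)$. These give the last column. $\square$

**Proof of Corollary 3.1.** By (3.1) and Lemma 3.2, convergence means that the numbers (3.3) are positive for all $\mu_i$, and that $0<\omega<2$ if $m>n$. The fourth number is the mean of the first two and may be omitted. The others are affine in $\mu$, so it suffices to test them at $\mu_{\min}$ and $\mu_{\max}$. $\square$

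In particular, the entries $sF$ in Table 1 are redundant.

## 4. The Optimal Convergence Factor

Now let $Q$ be symmetric positive definite, so that $\mu_{\min}>0$. Define

$$
r=\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}},\qquad
\tau^*=\frac{4}{\left(\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}\right)^2},\qquad
g=\sqrt{\mu_{\min}\mu_{\max}}.
$$

Then $0\le r<1$ and

$$
\mu_{\min}\tau^*=(1-r)^2,\qquad \mu_{\max}\tau^*=(1+r)^2,\qquad g\tau^*=1-r^2.\tag{4.1}
$$

**Theorem 4.1** ([8, Theorem 4.1]). *Let $Q$ be symmetric positive definite. The minimum of $\rho(H)$ over all real parameters satisfying (2.2) is $r$. For every real $c\neq1/g$, it is attained at*

$$
\omega^*=g\tau^*,\qquad \delta^*=c,\qquad \gamma^*=\frac{\tau^*-c}{1/g-c},\qquad \upsilon^*=\frac1g-c.\tag{4.2}
$$

*Proof.* We first show that $\rho=\rho(H)$ is at least $r$, and for this we may assume $\rho<1$. Let $\mu$ be an eigenvalue of $J$. By Lemma 3.1, the roots $\lambda_1,\lambda_2$ of $p_\mu$ have modulus at most $\rho$. Hence both factors on the right of

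$$
\mu|\tau|=|p_\mu(1)|=|1-\lambda_1|\,|1-\lambda_2|
$$

lie in $[1-\rho,\,1+\rho]$. Taking $\mu=\mu_{\min}$ and $\mu=\mu_{\max}$ gives

$$
\frac{1-\rho}{\sqrt{\mu_{\min}}}\le\sqrt{|\tau|}\le\frac{1+\rho}{\sqrt{\mu_{\max}}}.\tag{4.3}
$$

The inequality between the outer terms is $\rho\ge r$.

Next, the parameters (4.2) satisfy

$$
\omega=1-r^2,\qquad \sigma=\tau=\tau^*,\tag{4.4}
$$

and in particular (2.2). Under (4.4), the quadratic (3.2) becomes

$$
p_\mu(\lambda)=\lambda^2-(1+r^2-\mu\tau^*)\lambda+r^2.
$$

By (4.1), $|1+r^2-\mu\tau^*|\le2r$ for $\mu_{\min}\le\mu\le\mu_{\max}$. So the discriminant is nonpositive, and both roots have modulus $r$. The only other possible eigenvalue of $H$ is $1-\omega=r^2\le r$. Therefore $\rho(H)=r$. $\square$

**Remark 4.1.** If $\mu_{\min}<\mu_{\max}$, then (4.2) lists all optimal parameters. Indeed, $\rho=r$ forces equality on both sides of (4.3). The unique points of the disc $|\lambda|\le r$ nearest to and farthest from $1$ are $r$ and $-r$, so

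$$
p_{\mu_{\min}}(\lambda)=(\lambda-r)^2,\qquad p_{\mu_{\max}}(\lambda)=(\lambda+r)^2.
$$

Setting $\lambda=1$ gives $\tau=\tau^*$. Setting $\lambda=0$ gives $1-\omega+\mu(\tau-\sigma)=r^2$ for two different values of $\mu$, and (4.4) follows. Thus $\delta+\upsilon=1/g$ and $\delta+\gamma\upsilon=\tau^*$. These two numbers differ because $g\tau^*=1-r^2<1$. Hence $\upsilon\ne0$, and (4.2) holds with $c=\delta$.

If $\mu_{\min}=\mu_{\max}$, there are further optimal parameters, such as $\omega=1$, $\delta=1/g$, $\upsilon=0$ with any $\gamma$.

We turn to the GMPSD method of [6], in the notation of [8]. It has real parameters $\alpha_1,\dots,\alpha_5$ with $\alpha_1\alpha_2d\ne0$, where $d=(1-\alpha_4\alpha_5)[1-(1-\alpha_5)\alpha_4]$, and it reads

$$
\begin{cases}
y_{k+1}=y_k+d^{-1}Q^{-1}\left\{B^T\left[(\alpha_2-\alpha_1\alpha_4)x_k+\alpha_1\alpha_4A^{-1}(b-By_k)\right]-\alpha_2q\right\},\\[2pt]
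x_{k+1}=(1-\alpha_1)x_k+A^{-1}\left\{B\left[(\alpha_3-\alpha_1)y_k-\alpha_3y_{k+1}\right]+\alpha_1b\right\}.
\end{cases}\tag{4.5}
$$

The following result of Louka and Missirlis is the one quoted as Lemma 4.1 in [8]. It shows that the two methods have the same optimal convergence factor.

**Corollary 4.1** ([6, Theorem 3.3]). *Let $Q$ be symmetric positive definite. The optimal convergence factor of (4.5) is $r$. It is attained at*

$$
\alpha_1=g\tau^*,\qquad \alpha_2=\frac dg,\qquad \alpha_3=\frac{\alpha_1(\alpha_2-\alpha_4)}{\alpha_2-\alpha_1\alpha_4}
$$

*for all $\alpha_4,\alpha_5$ such that $d\ne0$ and $\alpha_2\ne\alpha_1\alpha_4$, for instance whenever $\alpha_4=0$.*

*Proof.* The iteration (4.5) is (2.1) with

$$
\omega=\alpha_1,\qquad \delta=\frac{\alpha_1\alpha_4}{d},\qquad \gamma=\alpha_3,\qquad \upsilon=\frac{\alpha_2-\alpha_1\alpha_4}{d},
$$

and $\tau=\alpha_1\alpha_2/d\ne0$. By Theorem 4.1, its convergence factor is at least $r$. The stated parameters give $\omega=1-r^2$ and $\sigma=\tau=\alpha_1\alpha_2/d=\tau^*$. This is (4.4), under which $\rho(H)=r$. $\square$

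## 5. Examples

Both examples can be checked by hand.

**Example 5.1.** Take $A=I_3$, $Q=I_2$ and

$$
B=\begin{pmatrix}1&0\\0&3\\0&0\end{pmatrix}.
$$

Then $J=\operatorname{diag}(1,9)$, $r=\tfrac12$, $\tau^*=\tfrac14$ and $g=3$. With $c=0$, formula (4.2) gives $(\omega,\delta,\gamma,\upsilon)=(\tfrac34,0,\tfrac34,\tfrac13)$, and

$$
\det(\lambda I_5-H)=\left(\lambda-\tfrac14\right)\left(\lambda-\tfrac12\right)^2\left(\lambda+\tfrac12\right)^2.
$$

The double roots $\pm\tfrac12$ are the two equality cases in (4.3).

**Example 5.2.** Take $m=n=1$, $A=B=Q=1$ and $(\omega,\delta,\gamma,\upsilon)=(3,0,-3,\tfrac13)$. Here $F=-\tfrac12$, $G=-1$ and $L=\tfrac12$, so the last row of Table 1 holds. In fact

$$
H=\begin{pmatrix}-1&-3\\ \tfrac13&1\end{pmatrix},\qquad H^2=0.
$$

Thus convergence with $\omega>2$ does occur in case (i) of Theorem 3.1.
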